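# Transformers need every layer even at high precision: a case study with commented Dyck grammars

Claude

*Autonomous unpublished manuscript*

## Abstract

Causal Transformers that round their activations to a constant number of bits recognize strictly more regular languages with each added layer. We show that this remains true when the rounding is removed and both width and precision may grow with the input. The languages used in the known separation cannot show this, since two attention layers recognize all of them at logarithmic precision. We use bounded Dyck languages in which some brackets comment out others. With $L$ levels of brackets, a fixed Transformer with $L+1$ layers of uniform attention is correct at every length. With $L$ layers, correctness up to length $N$ requires the width, the number of bits, or the scale of the attention scores to be $N^{\Omega(1/L)}$. The bound is unconditional. It covers softmax attention, LayerNorm, the usual activations, and positional encodings that are linear or have a fixed period. The proof extends the pumping argument of Wen, Li, Liu and Risteski (2023) to arbitrary depth.

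## 1 Introduction

Does every additional layer let a Transformer solve new finite-state problems? Yang, Cadilhac and Chiang (2025) proved that it does for *fixed-precision* causal Transformers: recognizing words with $k$ alternating runs of letters takes $k$ layers. Their proof translates the model into the counting logic C-RASP, and needs each activation to range over a fixed finite set.

That restriction matters. A fixed-precision activation cannot store the current position, and standard constructions use a number of bits that grows with the input (Yao et al., 2021; Merrill and Sabharwal, 2023). For growing precision, the main unconditional lower bound at arbitrary depth comes from communication complexity (Chen, Peng and Wu, 2025). It does not apply to regular languages, because a player holding a substring can summarize it in constantly many bits. To our knowledge, the following questions have remained open.

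- **(Q1)** Do the known separating languages still need many layers once rounding is removed?
- **(Q2)** Does *any* family of regular languages separate $L+1$ layers from $L$ layers in that setting?
- **(Q3)** How much width or precision does it take to make up for one missing layer?

Our starting point is the *balance condition* of Wen et al. (2023). They study two-layer Transformers on bounded Dyck, assuming that the first layer outputs only bracket type and depth. Inserting $t$ matched pairs then changes the unnormalized attention output by a term linear in $t$. Correctness on long inputs forces the slope to vanish, or to have relative size $O(1/N)$. Conversely, such cancellation lets uniform attention solve the task. They use these facts to study interpretability. We use them to study depth.

**Our contributions.**

- A **collapse of the known witnesses** (Proposition 1). With gated feed-forward blocks, two attention layers recognize $k$ alternating runs for every $k$.
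- A **strict depth hierarchy** (Theorem 1), with a polynomial lower bound for the shallower model. Five letters suffice at every depth (Corollary 1).
- **Balance conditions at every depth**, with no assumption on the first layer. We run the model on words with formal inverse letters. Nested commutators then cancel exactly (Theorem 2), and pumping shows that short products of valid blocks and their inverses cancel approximately (Theorem 3).

### 1.1 Related Work

The closest result is the fixed-precision hierarchy of Yang et al. (2025). Like their proof, ours restricts the inputs one layer at a time. Yang et al. (2026) characterize the regular languages in C-RASP through wreath products of bounded Dyck languages. Our witnesses are cascades of this kind.

Chen et al. (2025) prove a lower bound of $N^{2^{-O(L)}}$ on size times precision, for a function composition task that $L+1$ layers solve at polylogarithmic size. They allow arbitrary position-wise maps and positional encodings, which we do not. In return, our task is a fixed regular language, the deeper model has constant size, and the exponent is $\Omega(1/L)$.

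Hahn (2020) shows that one token changes the output of a Lipschitz Transformer by $O(1/N)$. This does not exclude recognition with a small margin or with exact LayerNorm (Chiang and Cholak, 2022). Our model allows both. The link between depth and solvable groups appears in the constructions of Liu et al. (2023) and, for diagonal state-space models, in Shakerinava et al. (2026).

Several of our tools are classical. Theorem 2 is an instance of the principle behind the Magnus embedding (Magnus, 1939; Fox, 1953). We also use Chen's (1957) expansion of paths, and the discrete Markov inequality familiar from Nisan and Szegedy (1994). Polynomial approximation of attention is used algorithmically by Alman and Song (2023).

## 2 Setup and notation

**Commented Dyck languages.** The alphabet $\Sigma$ has a neutral letter $\diamond$ and, for each level $i\in[L]$, an opening bracket $a_i$ and a closing bracket $b_i$. Letters act on counter vectors $c\in\mathbb Z^L$:

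- If $c_1=\dots=c_{i-1}=0$, then $a_i$ adds $1$ to $c_i$ and $b_i$ subtracts $1$.
- Otherwise $a_i$ and $b_i$ do nothing. The letter $\diamond$ never does anything.

So an open bracket comments out all brackets of higher level. Let $\Omega=\{0,1,2\}^L$. The regular language $\mathsf{CDyck}_L$ consists of the words whose trajectory from $0$ stays in $\Omega$ and ends at $0$. For example, $a_2a_1b_2b_1b_2$ is valid, because the first $b_2$ is inside a comment.

**Transformer architecture.** We prove the lower bound for a general class of *networks*. The input is $\vdash w_1\cdots w_n$, with a starting token at position $0$. A *feature* assigns a real number to each position. Stage $0$ provides features of the form
$$f_i=\mathrm{emb}(w_i,\ i\bmod T)+\beta i,$$
where the period $T$ is common to all of them. Each of the stages $1,\dots,s$ adds features computed from those of earlier stages. There are two kinds of stage.

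- In a *position-wise stage*, each new feature is an affine combination of features, a product of two features, or $\varphi(f)$ for an activation $\varphi:\mathbb R\to\mathbb R$.
- In an *attention stage*, each new feature is an unnormalized attention output
$$f_i=\sum_{j=0}^{i}\exp(q_i\cdot k_j)\,v_j, \tag{1}$$
where $q,k$ are vectors of features and $v$ is a feature.

The *depth* is the number of attention stages. The output is a designated feature at the last position. Arithmetic is exact, and one parameter measures all other resources.

**Definition 1 (Budget).** A network has *budget* $B$ at length $N$, for an integer $B\ge4$, if the following hold.

1. The period $T$, the number of features per stage, and the dimension of queries and keys are at most $B$.
2. Affine coefficients have magnitude at most $2^B$. On inputs of length at most $N$, features have magnitude at most $2^B$, and query and key coordinates at most $B$.
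3. Each activation is $2^B$-Lipschitz. Its restriction to each open half-line extends holomorphically to the corresponding sector $|\arg(\pm\zeta)|<\pi/6$, and satisfies $|\varphi(\zeta)|\le 2^B(1+|\zeta|)$ there.

It *recognizes $K$ up to length $N$* if, on words of length at most $N$, its output is at least $2^{-B}$ on $K$ and at most $-2^{-B}$ outside $K$. The network may depend on $N$.

**Standard Transformers are networks.** For $B$ above an absolute constant, condition 3 admits ReLU, GELU, SiLU, sigmoid and tanh. It also admits $(\max\{t,0\}+\epsilon)^{-\kappa}$ for $\kappa\in\{\frac12,1\}$ and $\epsilon\ge2^{-B/2}$. These last functions implement division by the softmax denominator, and LayerNorm. Exact LayerNorm is included when the nonzero vectors that it receives have norm at least $2^{-B/4}$. Products implement gated units, and rotary encodings whose angles are multiples of $2\pi/T$.

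Consider an $L$-layer Transformer whose width, period, and query and key entries are at most $m$. Suppose its weights and activations are at most $2^p$, and its margin and normalizing constants are at least $2^{-p}$. It is then a depth-$L$ network with $s=O(L)$ and $B=\mathrm{poly}(m,p,\log N)$. This is the sense in which we speak of $p$ bits of precision. A C-RASP formula of depth $L$ is also a depth-$L$ network, with budget $O(\log N)$.

**Signed words.** Let $F$ be the free group on $\Sigma$. The formal inverse $a_i^{-1}$ is different from the letter $b_i$. Letters permute $\mathbb Z^L$, so words with inverse letters also have trajectories. Let $\lambda:F\to\mathbb Z$ be the homomorphism that sends every letter to $1$. With $[x,y]=xyx^{-1}y^{-1}$, define the normal subgroups
$$F_0=\ker\lambda,\qquad F_{\ell+1}=[F_\ell,F_\ell].$$

## 3 Theoretical Analyses

### 3.1 Alternating Runs Require Only Two Layers

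Let $A_k$ be the set of words over $\{a,b\}$ that start with $a$ and have exactly $k$ maximal runs. These are the witnesses of Yang et al. (2025).

**Proposition 1.** For every $k$, a depth-$2$ network with uniform attention, $O_k(1)$ features and budget $O_k(\log N)$ recognizes $A_k$ up to length $N$.

The reason is that the number of runs of a letter is the rank of a moment matrix, and two layers can compute its entries (Appendix A.2). This answers (Q1) in the negative, so different witnesses are needed.

### 3.2 Comments Require One Layer per Level

**Theorem 1 (Depth Hierarchy).** Let $L\ge1$.

- **(a)** A Transformer with $L+1$ layers, width $O(L)$, uniform attention and no positional encoding outputs $+1$ on $\mathsf{CDyck}_L$ and $-1$ elsewhere, at all lengths. Its budget at length $N$ is $O(L+\log N)$.
- **(b)** If a network with $s$ stages, depth at most $L$ and budget $B$ recognizes $\mathsf{CDyck}_L$ up to length $N$, then
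$$B>\frac{N^{1/(90(s+1))}}{2^{2L+18}(s+1)}.$$

*Remark.* For standard layers the bound is $N^{\Omega(1/L)}$, which answers (Q2) and gives a polynomial lower bound for (Q3). It also applies to a single $L$-layer Transformer used at all lengths. With positive normalizing constants and no positional encoding, its activations are bounded. So either it errs, or its smallest margin up to length $N$ is at most $2^{-N^{c}}$, for some $c>0$ and all large $N$.

Part (a) is proved in Appendix A.1. Part (b) follows from two balance conditions.

#### 3.2.1 Perfect Balance: Nested Commutators Are Invisible

We extend the network to signed words by letting an inverse letter *subtract* a term from (1). A letter and its inverse then cancel by construction.

For $\psi:F\times\Sigma\to\mathbb R$, let $I_\psi:F\to\mathbb R$ be the function with
$$I_\psi(1)=0,\qquad I_\psi(ya)=I_\psi(y)+\psi(y,a)\quad(y\in F,\ a\in\Sigma).$$
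It exists and is unique because the Cayley graph of $F$ is a tree.

We define $f(y,a)$, the value of feature $f$ at a token $a$ following $y\in F$, stage by stage. Stage $0$ uses the letter $a$ and the position $\lambda(y)+1$. Position-wise stages are unchanged. For an attention feature, put $q=q(y,a)$ and $\psi_q(\cdot)=\exp(q\cdot k(\cdot))\,v(\cdot)$, and set
$$f(y,a)=\exp(q\cdot k_0)\,v_0+I_{\psi_q}(ya). \tag{2}$$
Here $k_0,v_0$ are the values at the starting token. For $y\in\Sigma^*$, the number $f(y,a)$ is the actual value of $f$ at the last position of $ya$.

**Theorem 2 (Perfect Balance).** If $f$ is computed using at most $\ell$ attention stages, then $f(\nu y,a)=f(y,a)$ for all $\nu\in F_\ell$, $y\in F$ and $a\in\Sigma$.

*Proof.* Features of stage $0$ are $F_0$-invariant, and position-wise stages preserve invariance. Suppose that $q,k,v$ are $F_\ell$-invariant. For a fixed vector $q$, the function $\psi=\psi_q$ is then $F_\ell$-invariant. Hence
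$$I_\psi(\nu y)=I_\psi(\nu)+I_\psi(y)\qquad(\nu\in F_\ell),$$
since the two sides agree at $y=1$ and have the same increments in $y$. In particular, $I_\psi$ restricts to a homomorphism $F_\ell\to\mathbb R$, so it vanishes on $F_{\ell+1}$. For $\nu\in F_{\ell+1}$, replacing $y$ by $\nu y$ in (2) therefore changes neither the query nor the sum. ∎

#### 3.2.2 Approximate Balance: Pumping at Arbitrary Depth

Correctness is a condition on ordinary inputs only. The next theorem transfers it to some signed inputs.

**Theorem 3 (Approximate Balance).** Consider a network of any depth, with $s$ stages and budget $B$ at length $N$. Let $U$ be a finite set of nonempty words whose lengths are divisible by $T$. Let $H$ be an integer with
$$H\ge\max\Big\{2^{16},\,B,\,s+1,\,|U|,\,\max_{u\in U}\lambda(u)\Big\},\qquad N\ge H^{90(s+1)}.$$
Then there is $x\in U^*$ with $\lambda(x)\le N/2$ such that
$$|f(xz,a)-f(x,a)|\le\tfrac1{16}|f(x,a)|+2^{-B-1}$$
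for every feature $f$, every first letter $a$ of a word in $U$, and every product $z$ of at most $H$ elements of $U\cup U^{-1}$.

**Proof sketch: from slopes to polynomials.** In Wen et al. (2023), the attention output is affine in the number of pumped blocks. In a deep network, each feature is instead close to a polynomial in the repetition counts, after a suitable prefix. A polynomial that stays bounded under long pumping has small coefficients, so it also varies little when the counts are slightly negative. Before each stage we lengthen the prefix so that all features vary little in relative terms. Activations can then be replaced by Taylor polynomials, and the induction continues. The full proof is in Appendix A.4.

#### 3.2.3 An Invalid Word That Looks Valid

It remains to find an invalid ordinary word that is equivalent, in the sense of Theorem 2, to a valid signed word.

**Lemma 1.** Let $g=b_La_L$, whose trajectory from $0$ leaves $\Omega$. There is a signed word $h$ with $2\cdot4^L+6$ letters such that $hg^{-1}\in F_L$, and the trajectory of $h$ from $0$ stays in $\Omega$ and ends at $0$.

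*Proof.* Let $S_i=\{c:c_1=\dots=c_{i-1}=0\}$. For $j\ge i$, the letter $a_j$ permutes $S_i$. Say that a signed word *imitates $a_j$ on $S_i$* if it sends each $c\in S_i$ to $c\cdot a_j$, and its trajectory stays in $\Omega$ whenever both endpoints lie in $\Omega$. Its inverse then imitates $a_j^{-1}$ in the same sense. Define
$$\gamma_{1,j}=a_j\diamond^{-1},\qquad \gamma_{i+1,j}=[\gamma_{i,j},\gamma_{i,i}]\quad(j>i).$$
Then $\gamma_{i,j}$ lies in $F_{i-1}$ and has $2\cdot4^{i-1}$ letters.

We claim that $\gamma_{i,j}$ imitates $a_j$ on $S_i$. This is clear for $i=1$. For the inductive step, let $c\in S_{i+1}$ and $c'=c\cdot a_j$. Let $c''$ be $c'$ with its $i$-th counter raised from $0$ to $1$. The four factors of $\gamma_{i+1,j}$ act as
$$c\to c'\to c''\to c''\to c'.$$
The third factor fixes $c''$ because level $j$ is commented out there. If $c,c'\in\Omega$, then $c''\in\Omega$, and all four trajectories stay in $\Omega$. This proves the claim.

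Put $\gamma=\gamma_{L,L}$ and
$$h=\gamma\,g\,\gamma\,g^{-1}\gamma^{-1}g\,\gamma^{-1}.$$
Then $hg^{-1}=[\gamma,\,g\gamma g^{-1}]\in F_L$. After the seven factors of $h$, the counter $c_L$ equals $1,1,2,2,1,1,0$ in turn, and the other counters are zero. Each factor $g^{\pm1}$ lowers $c_L$ by one and restores it. So the trajectory stays in $\Omega$. ∎

*Proof of Theorem 1(b).* Write $|g|,|h|$ for the numbers of letters, and let
$$H=2^{16}(|g|+|h|)(s+1)B\le2^{2L+18}(s+1)B.$$
Suppose for contradiction that $N\ge H^{90(s+1)}$. We have $\lambda(g)=\lambda(h)$. Append fewer than $T$ copies of $\diamond$ to both words so that this value is divisible by $T$. This does not change $hg^{-1}$.

**Writing $h$ in terms of valid blocks.** Let $h=h_1\cdots h_m$, with trajectory $c^0,\dots,c^m$, and let $\lambda_i=\lambda(h_1\cdots h_i)$. Every inverse letter acts like some ordinary letter. So the prefixes and suffixes of $h$ give ordinary words $\alpha_i$ leading from $0$ to $c^i$, and $\beta_i$ leading from $c^i$ to $0$, both inside $\Omega$. Pad them with $\diamond$ so that
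$$\lambda(\alpha_i)\equiv\lambda_i\equiv-\lambda(\beta_i)\pmod T.$$
Each has at most $m+T$ letters. Take $\alpha_0$ and $\alpha_m$ to be empty. Then $h=\prod_{i=1}^m\alpha_{i-1}h_i\alpha_i^{-1}$, and
$$\alpha_{i-1}h_i\alpha_i^{-1}=\begin{cases}(\alpha_{i-1}a\beta_i)(\alpha_i\beta_i)^{-1}&\text{if }h_i=a\in\Sigma,\\ (\alpha_{i-1}\beta_{i-1})(\alpha_ia\beta_{i-1})^{-1}&\text{if }h_i=a^{-1}.\end{cases}$$
Each word in parentheses is in $\mathsf{CDyck}_L$ and has length divisible by $T$. Let $U$ consist of the nonempty ones, together with $\diamond^T$. Then $U$ satisfies the hypotheses of Theorem 3, and $h$ is a product of at most $2m\le H$ elements of $U\cup U^{-1}$.

**Comparing the outputs.** Take $x$ from Theorem 3, and let $f$ be the output feature. The word $x\diamond$ is valid, so $f(x,\diamond)\ge2^{-B}$. Theorem 3 then gives $f(xh,\diamond)>0$.

Since $F_L$ is normal, $xh(xg)^{-1}\in F_L$. Theorem 2 gives
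$$f(xg,\diamond)=f(xh,\diamond)>0.$$
But $xg\diamond$ is an invalid ordinary word of length at most $N$, a contradiction. ∎

The alphabet need not grow with the depth. Appendix A.3 proves the following.

**Corollary 1.** For every $L\ge1$, some regular language over at most five letters is recognized at all lengths by an $(L+1)$-layer Transformer with uniform attention, but requires budget $\Omega_{L,s}(N^{1/(90(s+1))})$ at depth $L$.

## 4 Conclusion

Subpolynomial width and precision cannot make up for a single missing attention layer, even on regular languages. The deeper model needs only uniform attention. The shallower model fails because it cannot see $L$-fold nested commutators, and pumping turns this into an error on an ordinary input.

Our bound has limits. It does not cover margins below $2^{-N^{c}}$, hard attention, arbitrary positional encodings (including rotary angles that are irrational multiples of $\pi$), or implementations that compute with their own high-precision rounding errors. Whether $\mathsf{CDyck}_L$ needs $L+1$ layers with no margin requirement at all remains open.

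## A Omitted Proofs

### A.1 Proof of Theorem 1(a)

We use the layer of Wen et al. (2023), $X\mapsto\mathrm{MLP}(\mathrm{LN}(\mathrm{Attn}(X))+X)$, with exact LayerNorm and a ReLU MLP. The counting step is theirs; see also the layer-norm hash of Merrill and Sabharwal (2024).

Suppose each position $j$ holds an increment $\xi_j\in\{-1,0,1\}$ with $\xi_0=0$, and the indicator $\sigma_j$ of the starting token. Use the value vector $(\xi_j,-\xi_j,\sigma_j,-\sigma_j)$ in four otherwise empty coordinates. With $c=\sum_{j\le i}\xi_j$, uniform attention followed by LayerNorm returns
$$\frac{(c,-c,1,-1)}{\sqrt{2c^2+2}}. \tag{3}$$
The first coordinate is strictly increasing in $c$ and does not depend on $i$. So a fixed MLP can compare $c$ with any fixed integers.

Layer $\ell\le L$ applies this step to the counter $c_\ell$, and stores the bits $[c_\ell=0]$ and $[c_\ell\notin\{0,1,2\}]$. A bracket of level $\ell+1$ leaves $c_1,\dots,c_\ell$ unchanged. Hence the stored bits and the current letter determine the increment of $c_{\ell+1}$.

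Layer $L+1$ counts the positions whose counter vector is outside $\Omega$. It outputs $+1$ if this count and all the counters are zero, and $-1$ otherwise. Every vector given to LayerNorm has norm at least $1/(N+1)$, so the budget is $O(L+\log N)$. ∎

LayerNorm can be dropped if weights of size $O(N)$ are allowed. The bit $[c\ge r]$ is then obtained by clipping $(N+1)\frac{c-r+1}{i+1}$ to $[0,1]$.

### A.2 Proof of Proposition 1

By (3), the first layer computes $y_j=(2c^2+2)^{-1/2}$, where $c$ counts the letters $b$ up to position $j$. Two positions carrying $a$ have the same $y_j$ exactly when they are in the same run. Distinct values differ by at least $N^{-O(1)}$.

Product gates and a second uniform attention layer give the moments
$$m_r=\frac1{n+1}\sum_{j:\,w_j=a}y_j^{\,r}\qquad(0\le r\le2k).$$
We apply the classical Hankel test for the number of atoms of a measure. For $t\le k+1$, the Cauchy–Binet formula gives
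$$\det(m_{r+r'})_{0\le r,r'<t}=\frac1{(n+1)^t}\sum_{j_1<\dots<j_t}\ \prod_{r<r'}(y_{j_r}-y_{j_{r'}})^2,$$
where the sum is over positions carrying $a$. This is zero if there are fewer than $t$ runs of $a$, and at least $N^{-O(k^2)}$ otherwise.

Position-wise stages compute these determinants and convert them to bits with steep ReLU ramps. Do the same for $b$ in parallel. The resulting bits and the last letter determine membership in $A_k$. ∎

### A.3 Proof of Corollary 1

For depth $1$, use $\mathsf{CDyck}_1$. We now separate depth $L+2$ from depth $L+1$ for each $L\ge1$.

Use the letters $\diamond,\uparrow,\downarrow,a,b$ and an extra counter $c_0$, which $\uparrow$ and $\downarrow$ change by $+1$ and $-1$. The letters $a,b$ act as $a_{c_0},b_{c_0}$ if $1\le c_0\le L$, and do nothing otherwise. A word is valid if its trajectory stays in $\{0,\dots,2L\}\times\Omega$ and returns to $0$. The construction of Appendix A.1, with one more layer for $c_0$, recognizes this language in $L+2$ layers.

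For the lower bound, put $t={\uparrow}\diamond^{-1}$ and
$$\gamma_{1,j}=[\,t^ja\diamond^{-1}t^{-j},\ t^L\,]\in F_1.$$
On states with $c_0=0$ this word imitates $a_j$. Indeed, its letter $a$ is read at $c_0=j$, and its letter $a^{-1}$ is read at $c_0=L+j$, where it does nothing.

Repeat the proof of Lemma 1 from these words, with $g={\uparrow}^Lba{\downarrow}^L$. Now $\gamma_{i,j}\in F_i$, so $hg^{-1}\in F_{L+1}$. The proof of Theorem 1(b) applies to this pair at depth $L+1$, with $H=2^{16}(|g|+|h|)(s+1)B$. ∎

### A.4 Proof of Theorem 3

**Polynomials on a free group.** Let $G$ be the free group whose generators are the blocks $u\in U$. For $z\in G$, let $|z|$ be its reduced length in blocks. Call $z$ *positive* if it uses no inverses. We evaluate features at elements of $G$ through the natural homomorphism $G\to F$.

Map each $u$ to the power series $\exp(X_u)$ in noncommuting variables, and extend multiplicatively to $G$. For a sequence $\omega=u_1\cdots u_r$, let $\langle z,\omega\rangle$ be the coefficient of $X_{u_1}\cdots X_{u_r}$ in the image of $z$. A *polynomial of degree at most $d$* is a function
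$$P(z)=\sum_{|\omega|\le d}\theta_\omega\langle z,\omega\rangle,\qquad\theta_\omega\in\mathbb R.$$
Write $P^{[r]}$ for the sum of the terms with $|\omega|=r$.

We need three lemmas, which are proved in Appendix A.5. In Lemmas 3 and 4, the parameters $d,p,W,M,R$ are positive integers.

**Lemma 2 (Closure).** A left translate $z\mapsto P(yz)$ has degree at most that of $P$. The degree of a product is at most the sum of the degrees. If $J:G\to\mathbb R$ and every function $z\mapsto J(zu)-J(z)$, $u\in U$, has degree at most $d$, then $J$ has degree at most $d+1$.

**Lemma 3 (Pumping).** Let $P$ have degree at most $d$. Suppose $|P|\le A$ on positive words of length at most $M$, where $M\ge4d^3$. Then for all $z\in G$ and $r\ge1$,
$$|P^{[r]}(z)|\le\frac{A}{r!}\Big(\frac{8d^3|z|}{M}\Big)^r.$$

The case $d=1$ corresponds to the $O(1/N)$ balance inequality of Wen et al. (2023).

**Lemma 4 (Simultaneous balance).** Let $P_1,\dots,P_W$ have degree at most $d$, and magnitude at most $2^p$ on positive words of length at most $M$. Let $2^{-p}\le\eta\le1$ and $M\ge2^{16}pW^4d^4R$. Then there is a positive $y$ with $|y|\le M-R$ such that, for all $i$ and all $|z|\le R$,
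$$|P_i(yz)-P_i(y)|\le\tfrac1{16}\big(|P_i(y)|+\eta\big).$$

**The induction.** We may assume $N=H^{90(s+1)}$, so that $N\le2^{H^3}$. A *site* is a nonempty prefix $\tau=ta$ of a block, with last letter $a$. For $y\in G$, put $f_\tau(y)=f(yt,a)$. There are at most $H^4$ pairs $(f,\tau)$. Set
$$d=H^6,\qquad\eta_j=2^{-H^6+jH^4},\qquad R_j=H^{90(s-j)+51}\qquad(0\le j\le s).$$
Then $2^{-d}\le\eta_j\le2^{-B}/6$.

We prove the following for $j=0,\dots,s$. *There is a positive $x_j$ with $|x_j|+R_j\le R_0$ such that, for each feature $f$ of stage at most $j$ and each site $\tau$, some polynomial $P$ of degree at most $d$ satisfies*
$$|f_\tau(x_jz)-P(z)|\le\eta_j\qquad\text{for all }|z|\le R_j. \tag{4}$$

For positive $z$ in this range, $f_\tau(x_jz)$ comes from an ordinary input with at most $H(R_0+1)\le N/2$ letters. The bounds of Definition 1 therefore apply to it.

For $j=0$ take $x_0=1$. Block lengths are divisible by $T$, so each $f_\tau(z)$ is an affine function of $\lambda(z)=\sum_u\lambda(u)\langle z,u\rangle$. Now assume (4) for some $j<s$, and write $\eta=\eta_j$.

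**Step 1: lengthening the prefix.** Apply Lemma 4 to all the polynomials in (4), with $p=H^6$, $M=R_j$ and $R=R_j/H^{50}$. This is allowed because $2^{16}pW^4d^4\le H^{47}$. Put $x=x_{j+1}=x_jy$, and replace each $P$ by its translate by $y$. For $|z|\le R$ we now have
$$|f_\tau(xz)-P(z)|\le\eta,\qquad|P(z)-P(1)|\le\tfrac1{16}\big(|P(1)|+\eta\big). \tag{5}$$
Let $A=B$ for query and key coordinates, and $A=2^B$ for other features. Since $|f_\tau(x)|\le A$, (5) shows that $|f_\tau(xz)|$ and $|P(z)|$ are at most $2A$. This holds for signed $z$ as well.

**Step 2: approximating the new features.** For each feature of stage $j+1$ and each site, we find a polynomial of degree at most $H^{13}$ with error at most $2^{H^4-1}\eta$ on $|z|\le R$.

*Affine combinations and products.* Apply the same operation to the polynomials. The errors are at most $H^22^B\eta$ and $2^{B+2}\eta$ respectively.

*Activations.* Let $P$ approximate the argument of $\varphi$, and put $t_0=P(1)$. If $|t_0|\le\eta$, then (5) bounds the argument by $3\eta$. The constant $\varphi(0)$ then has error at most $3\cdot2^B\eta$.

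Otherwise (5) gives $|P(z)-t_0|\le|t_0|/8$. The open disc of radius $|t_0|/2$ about $t_0$ lies in one of the sectors of Definition 1, and $|\varphi|\le2^{2B+2}$ on it. Compose $P$ with the degree-$d$ Taylor polynomial of $\varphi$ at $t_0$. The result has degree at most $d^2$. By the Lipschitz bound and Cauchy's estimates, its error is at most
$$2^B\eta+2^{2B+2}\sum_{r>d}4^{-r}\le2^{2B+3}\eta.$$

*Attention.* Write $\tau'\preceq\tau$ if $\tau'$ is a nonempty prefix of $\tau$. With $q=q_\tau(xz)$, equation (2) becomes
$$f_\tau(xz)=\sum_{i=0}^{\lambda(x)}e^{q\cdot k_i}v_i\;+\;J_q(z)\;+\sum_{\tau'\preceq\tau}e^{q\cdot k_{\tau'}(xz)}v_{\tau'}(xz). \tag{6}$$
Here $k_i,v_i$ are the values on the input $\vdash x$, which do not depend on $z$. The function $J_q$ is given by $J_q(1)=0$ and
$$J_q(z'u)-J_q(z')=\sum_{\tau'\preceq u}e^{q\cdot k_{\tau'}(xz')}v_{\tau'}(xz').$$
Unrolling $J_q$ along $z$ writes (6) as a signed sum of at most $N$ terms. These involve only prefixes $z'$ of $z$, so (5) applies to them.

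Replace each varying feature by its polynomial, and the exponential by its degree-$d$ Taylor polynomial $E$ at $0$. Expand in monomials of $q$. By Lemma 2, the coefficient of each monomial is a polynomial in $z$ of degree at most $d^2+d+1$. Substituting the polynomials for $q$ gives total degree at most $2d^2+d+1\le H^{13}$.

In each term, the true and approximate scores have magnitude at most $4B^3$ and differ by at most $4B^2\eta$. On this range,
$$|e^t-E(t)|\le e^{4B^3}\frac{(4B^3)^{d+1}}{(d+1)!}\le e^{4B^3}2^{-d}.$$
So each term has error at most $e^{4B^3}\big(1+2^{B+1}(4B^2+1)\big)\eta\le2^{7H^3}\eta$. The total error is at most $2^{8H^3}\eta\le2^{H^4-1}\eta$.

**Step 3: reducing the degree.** Each new polynomial has degree at most $H^{13}$, and magnitude at most $2^B+1$ on positive words of length at most $R$. For $|z|\le R_{j+1}=R/H^{40}$ we have $8H^{39}|z|/R\le1/2$. By Lemma 3, deleting its terms of degree above $d$ changes it there by at most
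$$(2^B+1)2^{-d}\le2^{H^4-1}\eta.$$
The total error is at most $\eta_{j+1}$. This proves (4) for $j+1$.

**Conclusion.** Apply Step 1 once more with $j=s$, where $R=H$. For the resulting $x$ and all $|z|\le H$, (5) gives
$$|f_\tau(xz)-f_\tau(x)|\le\tfrac1{16}|f_\tau(x)|+3\eta_s\le\tfrac1{16}|f_\tau(x)|+2^{-B-1}.$$
Taking $\tau$ to be a single letter proves the theorem. ∎

### A.5 Technical Lemmas

*Proof of Lemma 2.* The claim about translates follows from
$$\langle yz,\omega\rangle=\sum_{\omega=\omega'\omega''}\langle y,\omega'\rangle\langle z,\omega''\rangle.$$

Put $Y_u=\exp(X_u)-1$. Expand the image of $z$ in the variables $Y_u$, and call its coefficients $\binom z\omega$. Since $X_u=\log(1+Y_u)$, the functions $\binom\cdot\omega$ with $|\omega|\le d$ span exactly the polynomials of degree at most $d$.

Write $\Delta_uP(z)=P(zu)-P(z)$. Appending $u$ multiplies the series by $1+Y_u$. Hence $\Delta_u\binom{\cdot}{\omega u'}$ equals $\binom\cdot\omega$ if $u'=u$, and is zero otherwise. So $\Delta_u$ lowers the degree.

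Conversely, suppose $\Delta_uJ=\sum_{|\omega|\le d}\theta_{\omega,u}\binom\cdot\omega$ for every $u$. Then $J-\sum_{\omega,u}\theta_{\omega,u}\binom\cdot{\omega u}$ has all differences zero, so it is constant. This proves the third claim.

The claim about products now follows by induction on the sum of the degrees, from
$$\Delta_u(PQ)=(\Delta_uP)Q+P(\Delta_uQ)+(\Delta_uP)(\Delta_uQ).\qquad∎$$

*Proof of Lemma 3.* Let $K=\lfloor M/d\rfloor\ge M/(2d)\ge2d^2$. Consider a real univariate polynomial of degree at most $d$ that is bounded by $A$ on $\{0,\dots,K\}$. Let $\mu$ be the largest magnitude of its derivative on $[0,K]$. The polynomial is bounded by $A+\mu/2$ on that interval. Markov's inequality for polynomials gives
$$\mu\le\frac{2d^2}{K}\Big(A+\frac\mu2\Big),\qquad\text{hence}\qquad\mu\le\frac{4d^2}KA\le\frac{8d^3}MA.$$

Fix $\omega=u_1\cdots u_r$ with $r\le d$. The pumped value $P(u_1^{t_1}\cdots u_r^{t_r})$ is an ordinary polynomial of degree at most $d$ in $t_1,\dots,t_r$. It is bounded by $A$ on $\{0,\dots,K\}^r$, and its coefficient of $t_1\cdots t_r$ is $\theta_\omega$. Applying the derivative bound at $0$ in each variable in turn gives
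$$|\theta_\omega|\le A(8d^3/M)^r.$$

Finally, $\sum_{|\omega|=r}|\langle z,\omega\rangle|\le|z|^r/r!$. To see this, majorize each of the $|z|$ factors $\exp(\pm X_u)$ by $\exp(X)$ in a single variable $X$. Multiplying the two bounds proves the lemma. ∎

*Proof of Lemma 4.* Let $Q=\prod_{i=1}^W(P_i^2+\eta^2)$, which has degree at most $D=2Wd$. On positive words of length at most $M$, its values lie in $[2^{-2pW},2^{3pW}]$.

**Choosing $y$.** Let $\mu(t)$ be the maximum of $Q$ on positive words of length at most $t$. Put $K=5pW$, $M'=\lfloor M/K\rfloor$ and $\rho=32d$. The hypothesis on $M$ gives $M'\ge32D^3R\rho$.

Since $\mu(KM')\le2^K\mu(0)$, some $j<K$ satisfies $\mu((j+1)M')\le2\mu(jM')$. Let $y$ attain $\mu(jM')$. Then $|y|\le M-M'\le M-R$. Moreover, the translate $Q(y\,\cdot)$ is bounded by $2Q(y)$ on positive words of length at most $M'$.

**Pumping $z$.** Fix $z$ with $|z|\le R$. For an integer $t$, let $z_t$ be obtained from $z$ by replacing every generator $u$ with $u^t$. Then $\langle z_t,\omega\rangle=t^{|\omega|}\langle z,\omega\rangle$. So $\pi_i(t)=P_i(yz_t)$ and $\pi(t)=Q(yz_t)$ are ordinary polynomials in $t$. The identity $\pi=\prod_i(\pi_i^2+\eta^2)$ holds on $\mathbb Z$, and therefore on $\mathbb C$.

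Apply Lemma 3 to $Q(y\,\cdot)$. For complex $|t|\le\rho$, it gives
$$|\pi(t)-\pi(0)|\le2Q(y)\big(e^{8D^3R\rho/M'}-1\big)\le2Q(y)\big(e^{1/4}-1\big)<Q(y)=\pi(0).$$
So $\pi$ has no root in this disc, and neither does its factor $\pi_i+\sqrt{-1}\,\eta$. That factor has at most $d$ roots $\zeta$, all with $|\zeta|>\rho$. Hence
$$\left|\frac{\pi_i(1)+\sqrt{-1}\,\eta}{\pi_i(0)+\sqrt{-1}\,\eta}-1\right|=\Big|\prod_\zeta\Big(1-\frac1\zeta\Big)-1\Big|\le e^{d/\rho}-1<\frac1{16}.$$
Since $\pi_i(1)=P_i(yz)$ and $\pi_i(0)=P_i(y)$, the lemma follows. ∎
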